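# Exact Feature Thresholds for Identifying Label Noise with Hidden Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the data fall into $G$ hidden groups, each with its own $K\times K$ label noise transition matrix. Liu, Cheng and Zhang showed that one noisy label and $2GK-1$ disentangled, informative features identify the noise. We determine exactly how far this count can be lowered for arbitrary informative features. For $K\ge4$ and $G\ge2$, almost every tuple of transition matrices is identified by any $GK+2G-1$ such features, even if the features are chosen with knowledge of the noise. With a second noisy label the count drops to $4G-1$, whatever the number of classes. Both counts are optimal: with one feature fewer, we construct a continuum of indistinguishable models for an open set of transition matrices with arbitrarily small noise rates. The counterexamples come from rational curves through general points. The matching guarantees come from a sharp inequality for Khatri–Rao products in which Kruskal ranks multiply, where the classical inequality only adds them.

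## 1 Introduction

Loss correction and many other methods for learning with noisy labels need the transition probabilities from the clean label $Y$ to the observed label $\tilde Y$ [2, 3]. Liu, Cheng and Zhang [1] used Kruskal's theorem to show that *disentangled* features, meaning features that are independent given the hidden state, can make these probabilities identifiable. Their model for instance-dependent noise divides the data into $G$ unobserved groups with different transition matrices. They prove that $2GK-1$ informative features suffice [1, Theorem 9].

That proof makes no use of the information in the noisy label: $2GK-1$ features already identify any mixture with $GK$ components that they separate. It also treats the noise and the features as equally adversarial. Assuming that the noise is in general position is mild. The same assumption is harder to defend for features, which are produced by an encoder that may have been trained on the noisy labels. This leads to three questions. (1) How many features is a noisy label worth? (2) Does generic noise help when the features may depend on it? (3) Must the number of features grow with the number of classes?

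We answer all three exactly for one or two noisy labels. The main findings are these.

1. A noisy label replaces $\delta$ features, where $\delta$ is the degree needed to pass a polynomial curve through the rows of the transition matrices.
2. For almost every noise, the threshold against arbitrary informative features is $GK+2G-1$ with one label and $4G-1$ with two.
3. The Khatri–Rao product of a generic matrix with $K$ columns and any $n\ne2$ informative features has Kruskal rank at least $\lceil K(n+1)/2\rceil+1$, or else full row rank. This is sharp. The classical bound is $K+n$.

Sections 2 and 3 give the formulation and the tools. Section 4 presents the counterexamples and the matching guarantees, Section 5 their implications, and Section 6 concludes. The appendix contains the remaining proofs.

### 1.1 Related works

Kruskal's condition [4], its extension to many variables [5] and its use for latent class models [6] are the basis of [1]. Derksen [7] showed that the condition is sharp in general. Sharp counts for binomial mixtures, product mixtures and grouped samples appear in [9, 10, 11]. Lovitz and Petrov [8] replaced Kruskal ranks by ordinary ranks of subsets. With $p\le2$ labels and binary features, the criteria of [5] and [8, Theorem 2] ask for $2GK-1-p(K-1)$ features, even when the noise is generic. Merging variables can certify more, but requires bounds on the ranks of Khatri–Rao products. We supply such a bound.

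Much stronger uniqueness results hold when all the parameters are generic [6, 12, 13]. In that case the ranks in a Khatri–Rao product multiply [12]. In array processing, Wax and Ziskind [14] gave a worst-case bound and an almost-sure bound in which one factor is drawn after the other is fixed. The first and third rows of our Theorem 4 are analogues of these two bounds, and are included for comparison. Our main contribution is the second row, together with Theorem 5. There the features are chosen *after* the generic matrix, and to our knowledge these results are new.

We use Kneser's theorem for coordinatewise products, due to Mirandola and Zémor [15], and the interpolation theorem for rational curves [16, 17, 18]. Moving mixture components while preserving their moments is the classical obstruction for binomial mixtures [9]. Two steps of our parameter count also have precedents. Lemma 4(a) follows the reduction behind the Kronecker form of a matrix pencil, and its simplest case is close to [15, Lemma 4.4]. Lemma 4(c) is in the spirit of the tangent space proof of Martens' theorem [19].

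## 2 Formulation

There are $K$ classes and $G$ groups. The hidden state $H=(g,k)$ records the group and the clean label. It takes $r=GK$ values and has a prior $\pi$ with positive entries. Group $g$ has an invertible row-stochastic transition matrix $T_g$. We stack these into an $r\times K$ matrix $T$ with rows $t_1,\dots,t_r$, and write $\mathcal T$ for the set of such stacks. "Almost every" refers to Lebesgue measure on stochastic matrices.

We observe $p$ noisy labels, each with law $t_H$, and $d$ features with finite ranges. All of these are independent given $H$. Feature $j$ has a stochastic matrix $M_j$, whose row $M_j[i]$ is its law in state $i$. The observed distribution is
$$
\sum_{i=1}^r\pi_i\;t_i^{\otimes p}\otimes M_1[i]\otimes\cdots\otimes M_d[i]. \tag{1}
$$

The Kruskal rank $\mathsf{Kr}(M)$ is the largest $k$ such that any $k$ rows of $M$ are linearly independent. Following [1], a feature is *informative* if $\mathsf{Kr}(M_j)\ge2$, that is, if the rows of $M_j$ are distinct. All features below are informative.

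**Definition 1 (Identifiability).** $T$ is identifiable in a model $(\pi,T,M_1,\dots,M_d)$ if every model with the same $G$, $K$ and distribution (1) has the same $T$, up to a permutation of the $r$ hidden states.

As in [1], the permutation acts on the combined states. Sorting the recovered rows into named groups is a separate question.

**Definition 2 (Feature thresholds).** Each threshold is the least $d$ for which the stated property holds for all priors.

- $d_{\rm all}$: every $T\in\mathcal T$ is identifiable with every choice of $d$ features.
- $d_{\rm dep}$: there is one null set in $\mathcal T$ outside which $T$ is identifiable with every choice of $d$ features.
- $d_{\rm fix}$: for each choice of $d$ features, almost every $T\in\mathcal T$ is identifiable.

Thus $d_{\rm dep}$ lets the features depend on the noise, while $d_{\rm fix}$ fixes them first. In every case the matrices $M_j$ are unknown to the learner.

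## 3 Preliminary

### 3.1 Kruskal's identifiability result

**Proposition 1** [4, 6]. *Let three variables be independent given a hidden variable with $r$ states and a positive prior. If their matrices of conditional laws $A,B,C$ satisfy $\mathsf{Kr}(A)+\mathsf{Kr}(B)+\mathsf{Kr}(C)\ge2r+2$, then their joint law determines the prior and $A,B,C$, up to a permutation of the states.*

Merging two conditionally independent variables replaces their matrices by the Khatri–Rao product $A\odot B$, whose $i$th row is $A[i]\otimes B[i]$.

### 3.2 Coordinatewise products

We multiply vectors in $\mathbb R^s$ coordinatewise. For subspaces, $VW$ is the span of the products $vw$. The column space of $A\odot B$ is the product of the two column spaces.

Call a vector *injective* if its entries are distinct. The column space of an informative matrix contains $\mathbf 1$, and a generic vector in it is injective. Call a subspace *diffuse* if it contains no standard basis vector.

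**Lemma 1.** *Let $x$ be injective. Then $\dim(V+xV)>\dim V$ if $V$ is nonzero and diffuse, or if $V$ is a proper subspace with full support. Consequently, if $A$ has $r$ rows, none of them zero, and $M_1,\dots,M_n$ are informative, then*
$$\operatorname{rank}(A\odot M_1\odot\cdots\odot M_n)\ge\min\{r,\operatorname{rank}A+n\}.$$

*Proof.* A subspace invariant under a diagonal matrix with distinct entries is spanned by standard basis vectors. Neither kind of $V$ has this form. For the last claim, add the features one at a time. ∎

**Proposition 2** [15, Theorem 3.3 and Lemma 2.7]. *Let $V,W\subseteq\mathbb R^s$ be nonzero subspaces. The stabilizer $\{a:aVW\subseteq VW\}$ is spanned by the indicator vectors of a partition of the coordinates. If this partition has $b$ blocks, then $\dim VW\ge\dim V+\dim W-b$.*

### 3.3 Curves through general points

**Proposition 3** ([16, 17]; the genus zero case of [18, Corollary 1.4]). *Let $K\ge4$, $\delta\ge K-1$ and $(K-2)s\le K(\delta+1)-4$. Then $s$ general points of $\mathbb P^{K-1}(\mathbb C)$ lie on a rational curve of degree $\delta$.*

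## 4 Identifiability with Hidden Groups

**Theorem 4.** *Let $K\ge4$, $G\ge2$ and $p\in\{1,2\}$. Each threshold equals $2GK-1-p\delta$, with the following values.*

| Threshold | $\delta$ | One label | Two labels |
|---|---|---|---|
| $d_{\rm all}$ | $K-1$ | $2GK-K$ | $2GK-2K+1$ |
| $d_{\rm dep}$ | $G(K-2)$ | $GK+2G-1$ | $4G-1$ |
| $d_{\rm fix}$ | $G(K-1)$ | $GK+G-1$ | $2G-1$ |

*The lower bounds hold for every prior, with binary features, and with all $T_g$ arbitrarily close to the identity.*

We first give the counterexamples, and then show that no choice of features is worse.

### 4.1 Rows on a curve might not be identifiable

**Definition 3.** A stochastic matrix with rows $t_i$ *lies on a curve of degree $\delta$* if there are distinct nodes $\theta_i\in(0,1)$ and a polynomial map $f:\mathbb R\to\mathbb R^K$ of degree at most $\delta$ with the following properties. Each $t_i$ is a multiple of $f(\theta_i)$, and $f(\theta_i),f'(\theta_i)$ are linearly independent.

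If the features are coin flips with biases $\theta_i$, all rows can slide along the curve without changing the observations.

**Lemma 2.** *Let $T\in\mathcal T$ have positive entries and lie on a curve of degree $\delta$. Let $d\le2r-2-p\delta$ and $M_j[i]=(1-\theta_i,\theta_i)$. For every prior, there is a smooth path of models through this one along which (1) is constant and every row of $T$ has nonzero velocity. In particular, $T$ is not identifiable.*

The three values of $\delta$ correspond to three ways of finding a curve.

**Lemma 3.** *Let $K\ge4$ and $G\ge2$, and let $T^\circ$ be the stack of $G$ identity matrices. Every neighborhood of $T^\circ$ in $\mathcal T$ contains:*

1. *a positive matrix on a curve of degree $K-1$;*
2. *a nonempty open set of positive matrices, each on a curve of degree $G(K-2)$;*
3. *for any prescribed distinct nodes, a nonempty open set of positive matrices, each on a curve of degree $G(K-1)$ with those nodes.*

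### 4.2 A generic noisy label multiplies the Kruskal rank

The classical bound is $\mathsf{Kr}(T\odot B)\ge\min\{r,\mathsf{Kr}(T)+\mathsf{Kr}(B)-1\}$ [5]. Genericity of $T$ alone does not improve it.

**Example 1.** Let $\mathsf{Kr}(T)=K<r$, and let the columns of $B$ be a basis for the orthogonal complement of the columns of $T$. Then $\mathsf{Kr}(B)=r-K$. The rows of $T\odot B$ sum to zero, so the classical bound $r-1$ is attained.

When $B$ is itself a product of informative features, much more is true.

**Theorem 5.** *Let $r\ge K\ge4$ be any integers, let $n\ge1$ with $n\ne2$, and put $k^*=\lceil K(n+1)/2\rceil+1$.*

*(a) Almost every $r\times K$ stochastic matrix $T$ satisfies*
$$\mathsf{Kr}(T\odot M_1\odot\cdots\odot M_n)\ge\min\{r,k^*\}$$
*simultaneously for all informative $M_1,\dots,M_n$, with any finite ranges.*

*(b) If $r>k^*$, then for every $T$ in some nonempty open set there are binary informative features for which this Kruskal rank is at most $k^*$.*

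*Proof sketch.* Suppose $s$ rows satisfy a linear relation with coefficient vector $c$. Pick an injective vector $x_j$ in the column space of each $M_j$. On those rows, the columns of $T$ are orthogonal to
$$V=c\cdot\operatorname{span}\Big\{\prod_{j\in J}x_j:J\subseteq[n]\Big\}.$$
If $\dim V=D$, this imposes $KD$ conditions on $T$. The naive count is too weak, since $V$ is described by about $(n+1)s$ numbers and $D$ can be as small as $n+1$. We show that, for $s\le k^*$, the relevant spaces of dimension $D$ depend on at most $2s-4+K(D-n-1)$ parameters. This is less than $KD$. The reason is that a feature which raises the dimension only slightly has few degrees of freedom, and it also constrains all the features before it. Part (b) uses a curve from Proposition 3. The full proof is in Appendices A and B. ∎

### 4.3 The counterexamples are extremal

*Proof of Theorem 4.* Lemma 2 and the three parts of Lemma 3 give the three lower bounds.

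For the upper bounds, put $n=r-1-\delta$. We claim that $T\odot M_1\odot\cdots\odot M_n$ has rank $r$, under the quantifiers that define each threshold.

- For $d_{\rm all}$ we have $n=r-K$, and Lemma 1 applies.
- For $d_{\rm dep}$ we have $n=2G-1$ and $k^*=r+1$, and Theorem 5(a) applies.
- For $d_{\rm fix}$ we have $n=G-1$. At $T=T^\circ$ the product is block diagonal after reordering, with one block of $G$ rows per class. Each block has rank $G$ by Lemma 1. Hence some $r\times r$ minor is a nonzero polynomial on the stochastic matrices.

Merge one label and $n$ features into a first variable, whose matrix has rank $r$. For a second variable of rank $r$, use $r-1$ further features if $p=1$ (Lemma 1), or the other label and $n$ further features if $p=2$. One more feature is a third variable of Kruskal rank at least two. Proposition 1 identifies the first matrix, and marginalizing it gives $T$. We have used $n+r$ features if $p=1$ and $2n+1$ if $p=2$. Both numbers equal $2r-1-p\delta$. ∎

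The proofs for the first and third rows also work for $G=1$ and any $K\ge2$. With one label they give exactly $K$ features, so the bound for observed groups in [1, Theorem 7] cannot be lowered.

## 5 Instantiations and Practical Implications

**A second annotation.** Take $K=100$ classes and $G=2$ hidden groups. The bound of [1] asks for 399 features. For almost every noise, the exact requirement against arbitrary informative features is 203 with one label and 7 with two. Kruskal's condition, applied to two generic labels and binary features, asks for 201.

**How the encoder is trained.** The experiments in [1] compare encoders trained on noisy labels with self-supervised encoders. If the feature laws are fixed independently of a noise matrix drawn from a density, the relevant threshold is $d_{\rm fix}$. If they may depend on that matrix, it is $d_{\rm dep}$. In the worst case this dependence costs exactly $pG$ additional features.

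**Continuous features.** Suppose a feature with an arbitrary range has distinct laws in distinct states. Choose one separating event for each pair of states, and record which of these events occur. The result is a finite informative feature, so all our upper bounds apply.

**Structured noise.** Noise models often satisfy constraints, and are then not generic in $\mathcal T$. The exceptional set is thin enough to handle this.

**Theorem 6.** *Let $K\ge6$, $G\ge2$ and $m\ge0$ be integers. Let $\mathcal F\subseteq\mathcal T$ be semialgebraic of codimension at most $mK$. Outside a lower-dimensional subset of $\mathcal F$, every $T$ is identifiable from one label and any $GK+2G-1+m$ features, and from two labels and any $4G-1+2m$ features.*

For example, fix every diagonal entry of every $T_g$ at a value in $(1/2,1)$. This family has codimension $GK$. Two labels and any $6G-1$ features therefore identify almost every noise model with prescribed noise rates.

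## 6 Concluding Remarks

With one or two noisy labels, the number of disentangled features needed for hidden groups is set by the degree of a curve through the rows of the transition matrices. Identically distributed binary features are already a worst case. For generic noise, a second label removes the dependence on the number of classes.

Our results concern the exact observed distribution and give no sample size bounds. We have not determined the thresholds for three or more labels. We also do not know the sharp form of Theorem 5 for features of larger Kruskal rank.

# Appendix

Appendix A counts the parameters of product spaces. Appendix B proves Lemmas 2 and 3 and Theorems 5 and 6.

## A Counting Product Spaces

All families below are semialgebraic, with subspaces regarded as points of Grassmannians. We use three standard facts [20]. Semialgebraic maps do not increase dimension. The dimension of a family is at most that of its base plus the largest dimension of a fiber. Every semialgebraic set is a finite union of smooth manifolds. The empty set has dimension $-\infty$.

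### A.1 Setup

Fix $s$. For $j\ge1$, let $\mathcal V(j,D)$ be the family of diffuse $D$-dimensional subspaces of $\mathbb R^s$ of the form
$$
V=c\cdot\operatorname{span}\Big\{\prod_{k\in J}x_k:J\subseteq[j]\Big\}, \tag{2}
$$
where $c$ has no zero entry and $x_1,\dots,x_j$ are injective. By Lemma 1, the restriction of $V$ to any set $Z$ of coordinates satisfies
$$
\dim V|_Z\ge\min\{|Z|,j+1\}. \tag{3}
$$
So a nonempty family has $j+1\le D<s$, and we may assume $s\ge3$.

**Normalization.** Choose three coordinates. Call an injective vector *normalized* there if its values on them are $0,1,\lambda$, with $\lambda\in\{2,\dots,s-1\}$. Normalized vectors form a set of dimension $s-3$.

Any vector $x=x_k$ in (2) can be normalized without changing $V$. For each of the $s-2$ values of $\lambda$, one Möbius map sends the three chosen entries to $0,1,\lambda$. These maps have distinct poles, because a Möbius map is determined by the preimages of $0,1,\infty$. So one of them, say $\phi(t)=(\alpha t+\beta)/(\gamma t+\eta)$, has no pole among the other $s-3$ entries. Then
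$$\operatorname{span}\{\mathbf 1,x\}=(\gamma x+\eta)\operatorname{span}\{\mathbf 1,\phi(x)\},$$
and the factor $\gamma x+\eta$ can be absorbed into $c$.

Put
$$h(j,D)=\dim\mathcal V(j,D)-(2s-4).$$
Since $c$ matters only up to scale, $\mathcal V(1,2)$ has dimension at most $(s-1)+(s-3)$. Thus $h(1,2)\le0$.

For $j\ge2$, each $V\in\mathcal V(j,D)$ can be written as $V=V'+xV'$. Here $x$ is normalized on the first three coordinates, and $V'\in\mathcal V(j-1,D-q)$ for some $q\ge1$. Call $(V',x)$ a *presentation*, and define
$$W=\{v\in V':xv\in V'\},\qquad Z=\{i:v_i=0\text{ for all }v\in W\}.$$
The space $W$ is the kernel of the rank-$q$ map $V'\to\mathbb R^s/V'$ given by $v\mapsto xv$. Hence $\dim W=D-2q$. There are finitely many pairs $(q,Z)$, so it suffices to bound the dimension of the set of presentations for each pair.

### A.2 The cost of one feature

**Lemma 4.** *Fix $j\ge2$, $D$, $q$ and $Z$. Let $2s-4+h$ be the dimension of the corresponding set of presentations. Write $u=q-1$, $z=|Z|$ and $h'=h(j-1,D-q)$.*

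*(a) $h\le u(s-3)$.*

*(b) $h\le h'+s-3$.*

*(c) If $z\le\frac32(j+1)$, then $h\le h'+3u$. The hypothesis holds whenever $q<j$.*

*(d) If $q=j\ge3$ and $z>\frac32(j+1)$, then $h\le s$ for $j=3$, and $h\le(j-2)(s-3)$ for $j\ge4$.*

*Proof.* **(a)** Fix an injective $x$, and call $\dim(A+xA)-\dim A$ the *growth* of a subspace $A$. We show by induction on $a$ that the diffuse subspaces of dimension $a$ and growth $q$ form a family of dimension at most $q(s-q)$. This is clear for $a=0$.

For $a>0$, Lemma 1 gives $q\ge1$. The space $B=\{v\in A:xv\in A\}$ is diffuse and has dimension $a-q$. Let $q'$ be its growth. Then $q'\le q$, because $B+xB\subseteq A$. Also $q'\le\dim B=a-q$.

By induction, $B$ has at most $q'(s-q')$ parameters. Given $B$, the space $A/(B+xB)$ lies in a Grassmannian of dimension $(q-q')(s-a)$. The total is at most
$$q'(s-q')+(q-q')(s-q-q')=q(s-q).$$
Now apply this to $V'$ and add the $s-3$ parameters of $x$. We get $h\le u(s-u-2)\le u(s-3)$.

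**(b)** Given $V'$, the vector $x$ has at most $s-3$ parameters.

**(c)** Fix $V'$, and let $X$ be the set of $x$ that complete it to a presentation with the given $(q,Z)$. We prove
$$
\dim X\le3u+z-\tfrac32\min\{z,j+1\}. \tag{4}
$$

Let $x(\tau)$ be a smooth curve in $X$ through $x$, with velocity $\xi$. The maps $v\mapsto x(\tau)v \bmod V'$ have constant rank on $V'$. So each $w\in W$ extends to a smooth curve $w(\tau)\in V'$ with $x(\tau)w(\tau)\in V'$. Differentiation gives $\xi w+x\dot w\in V'$. Therefore $\xi$ belongs to
$$E=\{\xi:\xi W\subseteq V\}.$$
The velocity $\xi$ also vanishes on the first three coordinates. The space $E$ contains $\mathbf 1,x,x^2$, which are independent on those coordinates. Hence the possible velocities lie in a space of dimension $\dim E-3$.

Put $\rho=\dim V|_Z$. By (3), inequality (4) will follow from
$$
\dim E\le z+\tfrac32(2q-\rho). \tag{5}
$$
If $W=0$, then $z=s$ and $\rho=2q$, and (5) holds.

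Otherwise write $E=\mathbb R^Z\oplus E_0$, with $E_0$ supported on the complement $Z^c$, and put $P=E_0W$. The space $P$ lies in $V$ and vanishes on $Z$, so
$$\dim P-\dim W\le(D-\rho)-(D-2q)=2q-\rho.$$
Apply Proposition 2 in $\mathbb R^{Z^c}$. It gives a partition of $Z^c$ into $b$ blocks $I$ such that $P=\bigoplus_I\mathbf 1_IP$ and
$$\dim E_0\le\dim P-\dim W+b.$$

Each $W_I=\mathbf 1_IW$ is nonzero, by the definition of $Z$. The space $\mathbf 1_IP$ contains $W_I$, $xW_I$ and $x^2W_I$, and it is diffuse because it lies in $V$. Two applications of Lemma 1 give $\dim\mathbf 1_IP\ge\dim W_I+2$. Summing over the blocks yields $2b\le\dim P-\dim W$. Thus $\dim E_0\le\frac32(2q-\rho)$. This proves (5) and (4).

If $z\le\frac32(j+1)$, the right side of (4) is at most $3u$, as required. Finally, $W$ vanishes on $Z$ and has codimension $q$ in $V'$. Together with (3), this gives
$$
\min\{z,j\}\le\dim V'|_Z\le q. \tag{6}
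$$
So $q<j$ implies $z<j$.

**(d)** Here $z>j+1$, and (6) gives $\dim V'|_Z=j$. Represent $V'$ as in (2), with $x_1,\dots,x_{j-1}$ normalized on three fixed coordinates of $Z$.

For $2\le k\le j-1$, the vectors $\mathbf 1,x_1,x_k,x_1x_k$ are dependent on $Z$. Otherwise, by Lemma 1, the other $j-3$ vectors would raise $\dim V'|_Z$ to at least $j+1$. So there is a nontrivial relation
$$(\gamma x_1+\eta)x_k=\alpha x_1+\beta\quad\text{on }Z.$$
If $\alpha\eta=\beta\gamma$, the relation factors into an affine function of $x_1$ times an affine function of $x_k$. It then holds on at most two coordinates, which is impossible. Hence $x_k|_Z$ is a Möbius image of $x_1|_Z$. The normalization leaves finitely many choices for this map.

It follows that $V'$ has at most $2s-4+(j-2)(s-z)$ parameters. Adding (4) with $u=j-1$ gives
$$h\le(j-2)(s-3)-(j-3)(z-3)+\tfrac32(j-1).$$
For $j=3$ the right side equals $s$. For $j\ge4$, use $z-3>\frac32(j-1)$. ∎

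### A.3 The cost of all features

**Lemma 5.** *Put $e=D-j-1\ge0$.*

*(i) If $j\ge3$ and $\sigma\ge\max\{s-3,\,3(j+1)\}$, then $h(j,D)\le2\sigma e/(j+1)$.*

*(ii) If $e\le j-2$, then $h(j,D)\le3e$.*

*(iii) If $j-1\le e\le2j-4$, then $h(j,D)\le\max\{3e,\ s-3+6(e-j+1)\}$.*

Parts (ii) and (iii) are needed only for $K=4,5$.

*Proof.* Each part is an induction on $j$, in which we bound $h$ for every nonempty set of presentations in Lemma 4. The value of $e$ for $V'$ is $e'=e-u\ge0$. Letters (a)–(d) refer to that lemma.

**(i)** By (a), $h(2,3)\le0$ and $h(2,4)\le s-3$. Let $j=3$, so that $\dim V'\in\{3,4\}$ and $q\le\dim V'$. If $q=1$, then $h\le0$ by (a). The other cases are as follows.

| $(\dim V',q)$ | $e$ | Bound on $h$ | Reason |
|---|---|---|---|
| $(3,2)$ | 1 | $3$ | (c) |
| $(3,3)$ | 2 | $s-3$ | (b) |
| $(4,2)$ | 2 | $s-3$ | (a) |
| $(4,3)$ | 3 | $(s-3)+6$ | (c) or (d) |
| $(4,4)$ | 4 | $2(s-3)$ | (b) |

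Since $\sigma\ge\max\{s-3,12\}$, every bound is at most $\sigma e/2$.

Now let $j\ge4$. Put $\psi=2e/(j+1)$ and $\psi'=2e'/j$. By induction $h'\le\sigma\psi'$, and we must show $h\le\sigma\psi$. Note that
$$\psi-\psi'=(2u-\psi)/j.$$
If $u\le\psi$, then (a) suffices. So assume $u>\psi$.

- If $z\le\frac32(j+1)$, then (c) suffices, because $\sigma(\psi-\psi')\ge\sigma u/j\ge3u$.
- If $2u-\psi\ge j$, then (b) suffices, because $\sigma(\psi-\psi')\ge\sigma\ge s-3$.
- Otherwise $z>\frac32(j+1)$, which forces $u\ge j-1$ by (c). Also $u<2u-\psi<j$. Hence $u=j-1$ and $\psi>j-2$, and (d) suffices.

**(ii)** If $u=0$, use (a). This covers the base case $j=2$. Otherwise $1\le u\le e\le j-2$, so $q<j$ and $e'\le j-3$. Induction and (c) give $h\le3e'+3u=3e$.

**(iii)** If $u\le1$, use (a). So let $u\ge2$.

Suppose first that $e'\le j-3$, which covers the base case $j=3$. Then $h'\le3e'$ by (ii). If $q<j$, part (c) gives $h\le3e$. If $q\ge j$, then $e'\le e-j+1$, and (b) gives $h\le s-3+3(e-j+1)$.

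Suppose next that $e'\ge j-2$. Then $e'\le2(j-1)-4$, so the induction hypothesis applies. Also $u\le j-2$, so (c) applies. Together they give
$$h\le\max\{3e,\ s-3+6(e-j+1)+6-3u\},$$
which suffices since $u\ge2$. ∎

## B Omitted Proofs

### Proof for Lemma 2

Let $\varphi(\theta)$ be the sum of the coordinates of $f(\theta)$. Then $\varphi(\theta_i)\ne0$ and $t_i=f(\theta_i)/\varphi(\theta_i)$. Put $a_i=\pi_i/\varphi(\theta_i)^p$. The distribution (1) equals
$$\sum_i a_i\Gamma(\theta_i),\qquad\Gamma(\theta)=f(\theta)^{\otimes p}\otimes(1-\theta,\theta)^{\otimes d}.$$
The degree of $\Gamma$ is at most $p\delta+d\le2r-2$. So (1) depends on $(a,\theta)$ only through the moments $\mu_k=\sum_i a_i\theta_i^k$ with $k\le2r-2$.

Consider the map $(a,\theta)\mapsto(\mu_0,\dots,\mu_{2r-1})$. Its derivative sends $(\dot a,\dot\theta)$ to the functional
$$F\mapsto\sum_i\big(\dot a_iF(\theta_i)+a_i\dot\theta_iF'(\theta_i)\big)$$
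on polynomials of degree less than $2r$. The derivative is invertible by Hermite interpolation, since the nodes are distinct and $a_i\ne0$. The inverse function theorem gives a smooth path $(a(\tau),\theta(\tau))$ along which $\mu_0,\dots,\mu_{2r-2}$ are constant and $\dot\mu_{2r-1}=1$.

Apply the functional to $F(\theta)=(\theta-\theta_i)\prod_{l\ne i}(\theta-\theta_l)^2$, which is monic of degree $2r-1$. This gives $a_i\dot\theta_iF'(\theta_i)=1$, so $\dot\theta_i\ne0$ for every $i$.

Define
$$t_i(\tau)=\frac{f(\theta_i(\tau))}{\varphi(\theta_i(\tau))},\qquad\pi_i(\tau)=a_i(\tau)\,\varphi(\theta_i(\tau))^p,$$
and give the features the biases $\theta_i(\tau)$. The tensor (1) is unchanged, so the $\pi_i(\tau)$ sum to one. For small $\tau$, all probabilities remain positive, the blocks $T_g$ remain invertible, and the features remain informative.

Independence of $f(\theta_i)$ and $f'(\theta_i)$ gives $\dot t_i\ne0$. Hence, for small $\tau\ne0$, the row $t_i(\tau)$ differs from every original row. ∎

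### Proof for Lemma 3

Choose a positive invertible stochastic matrix $Q$ close to the identity, and distinct $y_1,\dots,y_K\in(0,1)$. Let $f_0$ be the polynomial map of degree at most $K-1$ with $f_0(y_k)=Q[k]$. Its coordinates sum to one and form a basis for the polynomials of degree less than $K$. In particular, $f_0$ and $f_0'$ are independent at every point.

**(1)** Take distinct nodes $\theta_{(g,k)}$ close to $y_k$, and put $t_i=f_0(\theta_i)$.

**(2)** Let $\delta=G(K-2)$. Since $G\ge2$ and $K\ge4$, Proposition 3 applies with $s=r$. Consider the polynomial map
$$\Phi(c,\theta,f)=(c_if(\theta_i))_{i\le r},\qquad\deg f\le\delta.$$
By the proposition, its complex image is Zariski dense in $\mathbb C^{r\times K}$. So some $rK\times rK$ minor of its Jacobian is a nonzero polynomial, and $\Phi$ is a submersion on a dense open set of real parameters. The nodes are distinct, and each pair $f(\theta_i),f'(\theta_i)$ is independent, on another dense open set.

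Choose a point in both sets close to $c=\mathbf 1$, $\theta_{(g,k)}=y_k$, $f=f_0$. The image of a small neighborhood is an open set of positive matrices close to the stack of $G$ copies of $Q$. Dividing each row by its sum is an open map, and it gives the required subset of $\mathcal T$.

**(3)** Fix the nodes and let $\delta=r-G$. The linear system
$$f(\theta_i)=b_it_i\qquad(i\le r)$$
in $(f,b)$ has $Kr$ equations and $K(\delta+1)+r=Kr+K$ unknowns.

At $T=T^\circ$, coordinate $f_k$ must vanish at the $r-G$ nodes whose class is not $k$. So it is a multiple of the monic polynomial with those roots, and $f$ determines $b$. The solution space has dimension $K$, which means that the system has full row rank. Therefore the solution in which every $f_k$ is monic extends continuously to all $T$ near $T^\circ$.

At $T^\circ$, for $i=(g,k)$ and $l\ne k$, we have $b_i=f_k(\theta_i)\ne0$, $f_l(\theta_i)=0$ and $f_l'(\theta_i)\ne0$. So $b_i\ne0$, and $f(\theta_i),f'(\theta_i)$ are independent. Both properties persist nearby. ∎

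### Proof for Theorem 5

**(a)** If $K\in\{4,5\}$, first discard the null set of $T$ with $\mathsf{Kr}(T)<K$.

Suppose that the conclusion fails for some features. Then there is a set $S$ of $s\le k^*$ rows of the product that satisfy a linear relation whose coefficient vector $c$ has no zero entry. Note that
$$
2s\le K(n+1)+3. \tag{7}
$$
Choose an injective vector $x_j$ in the column space of each $M_j$, restrict it to $S$, and form $V$ as in (2) with $j=n$. The relation implies that $V$ is orthogonal to the columns of the submatrix $T_S$. No row of $T$ is zero, so $V$ is diffuse. Thus $V\in\mathcal V(n,D)$ for some $D$.

Put $e=D-n-1$. We claim that
$$
h(n,D)\le Ke. \tag{8}
$$
For $n=1$ this is $h(1,2)\le0$. So let $n\ge3$.

For $K\ge6$, apply Lemma 5(i) with $\sigma=K(n+1)/2$, which is admissible by (7).

For $K\in\{4,5\}$, the relation $c^\top T_S=0$ forces $s>K$. Hence $T_S$ has rank $K$, and $e\le s-K-n-1$.

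- If $K=4$, then (7) gives $e\le n-2$, and Lemma 5(ii) applies.
- If $K=5$, then (7) gives $s-3\le\frac52n+1$ and $e\le\frac32n-2$. Since $e$ is an integer and $n\ge3$, we have $e\le2n-4$. So Lemma 5(ii) or (iii) applies. Moreover $s-3+e\le4n-1\le6(n-1)$, which gives $s-3+6(e-n+1)\le5e$.

This proves (8).

Now consider all real $s\times K$ matrices whose columns are orthogonal to some member of $\mathcal V(n,D)$. By (8), they form a set of dimension at most
$$2s-4+Ke+K(s-D).$$
By (7), its codimension is at least
$$
K(n+1)+4-2s\ge1. \tag{9}
$$
This set is invariant under rescaling rows by nonzero numbers, because $\mathcal V(n,D)$ is invariant under rescaling coordinates. Its intersection with the stochastic matrices therefore has at least the same codimension among them.

The set does not depend on the features. A finite union over $S$ and $D$ gives a single null set that contains every $T$ for which the conclusion fails.

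**(b)** Put $s=k^*+1$ and $\delta=s-n-2$. Then $\delta\ge K(n+1)/2-n\ge K-1$, and
$$K(\delta+1)-4-(K-2)s=2s-K(n+1)-4\ge0.$$
So Proposition 3 applies. Repeat the proof of Lemma 3(2) with $s$ rows and all nodes near $y_1$. It gives a nonempty open set of stochastic matrices whose first $s$ rows lie on a curve of degree $\delta$.

Assign further distinct nodes to the other rows, and put $M_j[i]=(1-\theta_i,\theta_i)$. Up to nonzero scalars, the first $s$ rows of the Khatri–Rao product are values of $f(\theta)\otimes(1-\theta,\theta)^{\otimes n}$. This polynomial has degree at most $s-2$, so its values span at most $s-1$ dimensions. The $s$ rows are dependent. ∎

### Proof for Theorem 6

Take $n=2G-1+m\ge3$, so that $k^*>r$. For $K\ge6$, the proof of Theorem 5(a) discards only the sets whose codimension is bounded in (9). Since $s\le r$, their union has codimension at least
$$K(n+1)+4-2r=mK+4$$
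in $\mathcal T$. It therefore meets $\mathcal F$ in a set of smaller dimension than $\mathcal F$. Outside that set, $T\odot M_1\odot\cdots\odot M_n$ has rank $r$ for all informative features. The argument of Section 4.3 then identifies $T$ from one label and $n+r$ features, or from two labels and $2n+1$ features. ∎
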